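# Lasso Fallbacks Are Complete up to Speed-Up for Bounded Control Envelope Synthesis with Triangular Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves a completeness theorem for control envelope synthesis in time-triggered hybrid systems whose finitely many actions set control variables to constants. The optimal envelope is the winning region of a game in which the environment chooses the length of every control cycle, up to a latency bound. The CESAR algorithm approximates it by quantifier-free formulas, using fallbacks that eventually hold one action forever. We add *lasso fallbacks*, which eventually repeat a cycle of actions. For triangular polynomial dynamics, every state that can be kept in a bounded part of the safe set at some latency lies in a computable, quantifier-free lasso envelope for some smaller latency. The safe set may be any semialgebraic set, and no robustness margin is assumed. For bounded safe sets this yields a terminating synthesis algorithm. A similar theorem covers nonsolvable polynomial dynamics with bounded open safe sets, under two nondegeneracy conditions and outside an exceptional set of states. The speed-up is necessary: for any fixed speed-up factor, explicit envelopes are incomplete and controllability is undecidable, already for bounded constant-rate problems. For bounded problems with rational constant rates, we determine the worst-case factor up to a constant.

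**Keywords:** Hybrid systems · Program synthesis · Differential game logic · Completeness

## 1 Introduction

Hybrid systems model software that steers a physical process. A *control envelope* says which actions are safe in which states, so that one verified artifact can monitor many untrusted controllers. Kabra, Laurent, Mitsch and Platzer [11] posed the problem of synthesizing the most permissive envelope for a time-triggered controller, which regains control after a delay that the environment picks from $[0,T]$. They characterize the optimum in differential game logic. A monitor cannot solve a game at runtime, so their algorithm CESAR approximates the optimum by *explicit* envelopes, which are quantifier-free formulas of real arithmetic.

This leaves open how much is lost by insisting on explicit envelopes. When no action can be held forever, CESAR returns the empty envelope, and it is not evident that a better explicit envelope exists. A winning controller might depend on exact real arithmetic, graze the boundary of the safe set, and never repeat itself. General completeness results for synthesis exclude such behavior by assuming a margin against disturbances or a controllability property [15, 16]. The envelope problem provides neither. Its differential equations are exact, and its obstacles may be single points.

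Our idea is that the timing uncertainty already present in the model can replace these assumptions. A controller that wins at latency $T$ must tolerate a whole interval of durations in each cycle. A faster controller can choose among those durations. It can use this freedom to stay away from degenerate states, to close its trajectory into a cycle, and to stabilize that cycle.

**Contributions.** This paper establishes the following results.

- Lasso fallbacks are complete up to speed-up for bounded problems with triangular dynamics (Theorem 1). All six solvable benchmarks of [11] have triangular dynamics.
- For such dynamics and a bounded safe set, a terminating algorithm computes a smaller latency and an explicit envelope for it that covers the optimum at latency $T$ up to any prescribed volume (Corollary 1).
- Completeness extends to nonsolvable dynamics with bounded open safe sets, under a pairwise rank condition and a condition on the states that can hold an action forever, which are themselves excluded (Theorem 2).
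- For bounded problems with rational constant rates, an explicit speed-up factor suffices (Theorem 3). It is tight up to a constant in the worst case, and no fixed factor suffices (Theorem 4).

## 2 Background: Time-Triggered Control Games

The optimal controllable invariant of [11] is

$$I^{\mathrm{opt}}\equiv\big[((\cap_i\,\mathsf{act}_i)\,;\mathsf{plant})^*\big]\,\mathsf{safe},\qquad \mathsf{plant}\equiv t:=0\,;\{x'=f(x),\,t'=1\ \&\ \mathsf{domain}\wedge t\le T\}.$$

In each round the controller picks an action. The environment then runs the differential equation for at most time $T$, without leaving the domain. The formula holds where the controller can stay safe forever.

A set $X$ of safe states is a *controllable invariant at latency $T$* if every state in $X$ has an action after which every such evolution stays in $X$. The largest one, written $W_T$, is the set defined by $I^{\mathrm{opt}}$. Every controllable invariant yields an envelope, with guard $[\mathsf{act}_i;\mathsf{plant}]X$ for action $i$ [11, Lemmas 1 and 2]. It therefore suffices to construct controllable invariants.

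**Lasso Fallbacks by Example.** A cart with $p'=v,\ v'=a$ must maintain $|p|<1$ using the actions $a:=1$ and $a:=-1$. Neither action can be held forever, so all of CESAR's unrollings are empty. However, from $(p,v)=(0,\frac12)$, braking for time 1 and then accelerating for time 1 returns safely to the start. The derivatives of the endpoint with respect to the two durations are $(-\frac32,-1)$ and $(\frac12,1)$, which are independent. A fast controller can thus adjust the durations in each lap to cancel the timing errors of the previous lap.

**Overview.** We show that a cycle of this kind can be extracted from an arbitrary bounded winning strategy. In general, the cycle uses only some of the actions, cannot influence all directions of the state space, and may lie in a lower-dimensional part of the safe set. Sections 3.3–3.5 deal with these difficulties.

## 3 Approach

This section defines lasso envelopes and states their completeness. All proofs are in Appendix A.

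### 3.1 Problem Definition

We make the following assumptions throughout.

1. Each of the $m$ actions sets all control variables to constants or to terms in symbolic parameters. The plant does not modify control variables, and neither the safety condition nor the domain mentions them.
2. Substituting action $i$ into the plant gives a polynomial vector field $f_i$ on $\mathbb R^d$ with rational coefficients. Its flow is $\phi_i(t,x)$. Symbolic parameters are coordinates with derivative zero.
3. The safe set $S$, which includes the modeling assumptions, and the domain are *explicit*, that is, semialgebraic over $\mathbb Q$. The latency $T>0$ occurs only as the time bound.

An *arc* of duration $t$ is a set $\phi_i([0,t],x)$. A *run* $(x,w,t)$ starts at $x$ and follows the actions of a word $w=i_1\cdots i_n$ for positive durations $t=(t_1,\dots,t_n)$. Its endpoint is $E_w(x,t)$. A *step* is a run of length one. A run is *safe* if its arcs lie in $S$.

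Let $F$ be the set of safe states from which some single action can be held forever without violating safety. This is CESAR's one-shot invariant $I^0$, and it is controllable at every latency. If the domain cuts off a safe evolution, then its starting point is in $F$. So the following two facts let us ignore the domain.

- **(F1)** If $X$ is controllable at latency $T$, then every $x\in X\setminus F$ starts an arc of duration $T$ inside $X$.
- **(F2)** If $F\subseteq X\subseteq S$ and every $x\in X\setminus F$ starts such an arc, then $X$ is controllable at latency $T$.

**Definition 1 (Triangular Plant).** A plant is *triangular* if, for some ordering of the variables, the $k$-th component of every $f_i$ depends only on $x_1,\dots,x_{k-1}$.

Triangular plants are solved by successive integration. Their flows are polynomial, so $F$ and the guards of any explicit invariant are computable by quantifier elimination.

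### 3.2 Lasso Fallback Refinement

Following [11], a fallback holds an action until a planned time $\theta$ and regains control somewhere in $[\theta,\theta+T]$. Define

$$\mathrm{Step}_T(B)=\{x:\exists i\ \exists\theta\ge0\ \ \phi_i([0,\theta+T],x)\subseteq S\ \wedge\ \phi_i([\theta,\theta+T],x)\subseteq B\},$$

$$\mathrm{Pre}^0_T(B)=\emptyset,\qquad \mathrm{Pre}^{n+1}_T(B)=\mathrm{Step}_T\big(B\cup\mathrm{Pre}^n_T(B)\big).$$

On safe states, CESAR's $n$-th unrolling is $F\cup\mathrm{Pre}^n_T(F)$. We enlarge its target by sets to which the controller can always return.

For a set $J$ of actions, let $\mathfrak g_J$ be the Lie algebra generated by $\{f_i:i\in J\}$, and let
$$r_J(y)=\dim\{Y(y):Y\in\mathfrak g_J\}.$$
For a triangular plant, $\mathfrak g_J$ has a computable finite basis with rational coefficients, which we use to define a Euclidean norm. The time-one flow $e^Yy$ of $Y\in\mathfrak g_J$ is polynomial in $(Y,y)$; see Appendix A.1.

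**Definition 2 (Lasso Envelope).** For a triangular plant, a *template* is a set
$$B_J(y,\rho)=\{e^Yy:Y\in\mathfrak g_J,\ |Y|\le\rho\},\qquad \rho>0.$$
Let $\mathrm{Rec}^n_T$ be the union of all templates $B$ with $B\subseteq\mathrm{Pre}^n_T(B)$. The *$n$-th lasso envelope* is
$$L^n_T=F\cup\mathrm{Pre}^n_T(F\cup\mathrm{Rec}^n_T).$$

A template extends only in the directions that the actions in $J$ can influence, so it may have empty interior.

**Lemma 1 (Soundness).** *For a triangular plant, $L^n_T$ is a controllable invariant at latency $T$. It grows as $n$ increases and as $T$ decreases. A quantifier-free formula for it, with $T$ symbolic, is computable.*

### 3.3 Recurrence under Jitter

This subsection applies to all polynomial plants. Fix $\tau>0$. A *move* is a triple $(x,i,a)$ with $a>0$ such that $\phi_i(\cdot,x)$ exists on $[0,a+\tau]$. Its *source* is $x$, its *window* is $[a,a+\tau]$, and its *outcomes* are the states $\phi_i(t,x)$ for $t$ in the window.

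**Definition 3 (Arena).** An *arena* is a nonempty compact set of moves in which every outcome is again a source. A run *follows* the arena if each step uses one of its moves with a duration in the window.

**Lemma 2 (Recurrence).** *Let $\Gamma$ be an arena and let $Z\subseteq\mathbb R^{d+1}$ have measure zero. There is an infinite run $y_k=\phi_{i_k}(t_k,y_{k-1})$ following $\Gamma$, with action set $J$, such that for every $k\ge0$:*

- *(a) $y_k$ is the limit of a subsequence of $(y_n)_n$;*
- *(b) for some $n>k$, the Jacobian $\partial y_n/\partial(t_{k+1},\dots,t_n)$ has rank at least $r_J(y_n)$;*
- *(c) if $\partial y_k/\partial(t_1,\dots,t_k)$ has rank $d$, then $(y_k,t_{k+1})\notin Z$.*

By (a) the run almost closes up. By (b) its durations provide enough directions to remove the remaining gap.

### 3.4 Avoiding Degenerate States

Arenas are compact, while neither $S$ nor a controllable invariant need be closed. Taking limits could land us on an obstacle, or at a state where the actions lose rank. For triangular plants, a choice of durations rules out both uniformly.

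Fix a triangular plant and a latency $T$. Let $A_i=\{x:\phi_i([0,T],x)\subseteq S\}$, and write $f_iQ$ for the Lie derivative of a polynomial $Q$. Choose a finite set $\mathcal Q$ of polynomials that is closed under all $f_i$ and whose signs determine membership in $F$, membership in each $A_i$, and all ranks $r_J$. Such a set exists by quantifier elimination, because sufficiently long iterated Lie derivatives vanish.

Write $x\sim y$ if every $Q\in\mathcal Q$ has the same sign (negative, zero or positive) at $x$ and $y$.

**Definition 4 (Good Run).** A step $(x,i,t)$ is *good* if $x\in A_i$, $0<t<T$, and for every $Q\in\mathcal Q$,
$$Q(\phi_i(t,x))=0\quad\Longrightarrow\quad (f_i^kQ)(x)=0\ \text{ for all }k\ge0.$$
A run is good if all its steps are.

A good step thus ends on the zero set of $Q$ only if its entire arc lies there. Good runs are safe. For $0<t<T$, goodness depends only on the action and the signs at the two ends of the step.

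**Lemma 3 (Stability).** *Let $(x,w,t)$ be good. If $(x',t')$ is close enough to $(x,t)$ and $x'\sim x$, then $(x',w,t')$ is good and $E_w(x',t')\sim E_w(x,t)$.*

Let $\deg_iQ$ be the largest $k$ with $f_i^kQ\ne0$, with $\deg_i0=0$. Put
$$N=1+\max_i\sum_{Q\in\mathcal Q}\deg_iQ,\qquad \tau=\frac{T}{3N}.\tag{1}$$

**Lemma 4 (Separation).** *For every state $x_0$ there are constants $c_Q>0$ such that the set*
$$K=\{x:\ Q(x)=0\ \text{ or }\ |Q(x)|\ge c_Q,\ \text{ for each }Q\in\mathcal Q\}$$
*contains $x_0$ and has the following property. For every $i$ and $x\in K\cap A_i$, there is an $a\in[\tau,T-2\tau]$ such that all steps $(x,i,t)$ with $t\in[a,a+\tau]$ are good and end in $K$.*

The set $K$ is closed, and signs are locally constant on it. The margins $c_Q$ do not deteriorate, however long the run is and however rarely an action is used.

### 3.5 Completeness

The last ingredient turns a cycle into recurrent templates. It must cover all nearby states with the same signs, including those that the cycle's actions cannot connect to the cycle.

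**Lemma 5 (Stabilization).** *Let $(y^*,w,t^*)$ be a good run of length $n\ge1$ with action set $J$ and endpoint $y^*$. Suppose that $\partial_tE_w(y^*,t^*)$ has rank $r_J(y^*)$. Then there are $T'>0$ and an open neighborhood $U$ of $y^*$ such that $\{y\in U:y\sim y^*\}\subseteq\mathrm{Rec}^n_{T'}$.*

**Theorem 1 (Completeness).** *Let the plant be triangular. Let $X$ be a controllable invariant at some latency $T$, not necessarily semialgebraic, such that $X\setminus F$ is bounded. Then every state of $X$ lies in $L^n_{1/n}$ for all sufficiently large $n$. In particular, if $S\setminus F$ is bounded, then*
$$\bigcup_{T>0}W_T=\bigcup_{n\ge1}L^n_{1/n}.$$

The index $n$ may depend on the state. Boundedness is needed only for each valuation of the symbolic parameters separately, because fixing their values in $X$ gives another controllable invariant.

Boundedness cannot simply be dropped. A robot that moves right or up at unit speed can stay in the strip $|x-y|<1$ at latency $\frac12$. But $F$ is empty and $x+y$ always increases, so every $L^n_T$ is empty.

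### 3.6 The Synthesis Algorithm

The algorithm pairs lasso envelopes with the usual outer approximations of $W_T$:
$$V^0=S,\qquad V^{n+1}=F\cup\{x:\exists i\ \ \phi_i([0,T],x)\subseteq V^n\}.$$

> **Algorithm 1.** Input: a problem and rationals $T,\varepsilon>0$.
>
> For $n=1,2,\dots$:
> 1. Compute $V^n$ and $L^n_{T/n}$ by quantifier elimination.
> 2. Compute the total volume of the grid cubes of side $2^{-n}$ that meet $V^n\setminus L^n_{T/n}$.
> 3. If it is below $\varepsilon$, return the latency $T/n$ and the invariant $L^n_{T/n}$.

**Corollary 1.** *Let the plant be triangular and $S\setminus F$ bounded.*

1. *Algorithm 1 terminates. It returns an explicit invariant $I$, controllable at the returned latency, with $\mathrm{vol}(W_T\setminus I)<\varepsilon$.*
2. *There is an algorithm that, given rational $T$ and $x_0$, always halts and either establishes $x_0\notin W_T$ or returns a latency and an explicit controllable invariant for it that contains $x_0$.*
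3. *Lasso envelopes are asymptotically optimal at equal latency: $\mathrm{vol}(W_{1/n}\setminus L^n_{1/n})\to0$.*

### 3.7 Nonsolvable Dynamics

Now let the $f_i$ be arbitrary polynomial vector fields. Assume that there is no domain constraint and that $S$ is bounded and open. Exact preconditions are unavailable, so we use funnels around polynomial approximations of trajectories.

**Lemma 6 (Funnels).** *Suppose that a nonempty safe run leads from $x$ into an open set $U$. Then there are $T'>0$ and an explicit open set $I$ with $x\in I\subseteq S$ such that every state of $I$ starts an arc of duration $T'$ inside $I\cup U$. The same actions achieve this under all sufficiently small additive disturbances of the vector fields.*

Let $F_0\subseteq S$ be an explicit open set that is controllable at every latency. It may be empty, or it may consist of known Lyapunov sublevel sets. Put
$$\Omega=\overline S\setminus F_0,\qquad \Lambda_i=\{x:\phi_i([0,\infty),x)\subseteq\Omega\}.$$

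**Theorem 2.** *In this setting, assume for all actions $i\ne j$ that*

- *(A1) $r_{\{i,j\}}=d$ throughout $\Omega$, and*
- *(A2) $\Lambda_j$ contains no arc of action $i$ of positive duration.*

*Then every $x_0\in W_T\setminus\bigcup_i\Lambda_i$ lies in an explicit open controllable invariant at some latency $T'>0$. If $F_0=\emptyset$, this invariant stays controllable under all sufficiently small additive disturbances.*

Under these assumptions, tolerance of timing jitter implies that a faster controller tolerates model error.

**Example.** For a single-input plant $f_i=f+u_ig$ with distinct $u_i$, (A1) is the usual rank condition on $f$ and $g$. If every action eventually leaves $\overline S$, then all $\Lambda_i$ are empty and (A2) is vacuous.

Both conditions also hold for $x'=Mx+bu_i$ when $(M,b)$ is controllable and $e^{Mt}$ is unbounded for $t\ge0$. The states with bounded forward trajectory under action $j$, if any, form a proper affine subspace to which $f_j$ is tangent and whose direction is $M$-invariant. An arc of action $i\ne j$ inside it would put $b$ in that direction, contradicting controllability.

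## 4 The Cost of Speed-Up

Theorem 1 gives no a priori bound on the speed-up. For constant rates, the number $N$ from (1) provides one.

**Theorem 3.** *Let every $f_i$ be a constant rational vector. Let $X$ be a controllable invariant at a rational latency $T$ with $X\setminus F$ bounded. Then every rational state of $X$ lies in an explicit controllable invariant at latency $T/(6N)$. If $S$ and the domain are defined by the signs of $h\ge1$ affine functions, one can take $N\le3mh^2$.*

The resulting factor $18mh^2$ does not depend on the dimension, the coefficients or $T$. When $S\setminus F$ is bounded, one can therefore distinguish $x_0\in W_T$ from $x_0\notin W_{T/(6N)}$ by computing the sets $V^n$ while enumerating and checking explicit invariants.

**Theorem 4.** *For every integer $C\ge1$ there is a problem with 16 constant-rate actions in $\mathbb R^{14}$, no domain constraint, and a bounded semilinear safe set, such that:*

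1. *no algorithm halts on all rational states, accepts those in $W_C$, and rejects those outside $W_1$;*
2. *some rational state of $W_C$ lies in no semialgebraic controllable invariant at latency $1$;*
3. *for $T=C$ one can take $N\le\kappa C$, where $\kappa$ is an absolute constant.*

The case $C=1$ shows that no family of explicit envelopes satisfies Theorem 1 at the original latency. Larger values of $C$ rule out every fixed factor. They also show that the factor $6N$ is optimal up to a constant in the worst case. The construction uses lower-dimensional obstacles, so its safe set is not closed.

## 5 Related Work

*Control envelope synthesis* was introduced in [11], which is the source of the game, the one-shot fallback and the operator Step. Its extension to general hybrid games [12] constructs maximal solutions in differential game logic and uses heuristics to obtain explicit invariants for loops. Our results concern when explicit solutions exist and can be found.

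*Completeness through robustness* is known for hybrid system verification [9], barrier certificates [20], and controller synthesis [15, 16]. The last of these also considers controllability as a substitute for robustness. Recent axiomatizations are complete for robust reachability [1] and for robust safety of differential equations on bounded time horizons [19]. Theorem 1 concerns unbounded time, keeps the dynamics and safe set exact, and needs no controllability or rank assumption.

*Geometric control theory* supplies the ideas behind Lemma 2. Its rank argument follows Krener [13], and its minimal-set argument follows the existence proof for invariant control sets [7]. Variation of switching times is central to the study of random switching [3] and dwell-time control sets [4]. In our setting an unknown strategy dictates the actions, and the resulting cycle must satisfy exact state constraints. Lemmas 3–5 address these constraints.

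*Certificates based on returning to a set* appear in [10, 17, 21], and composition of funnels appears in [5]. We use these forms of certificate and prove that they can be extracted from strategies that tolerate jitter.

*Undecidability* is known for control of timed automata with an unknown sampling rate [6] and for reach-avoid problems [14] in constant-rate multi-mode systems [2]. Theorem 4 concerns adversarial durations and holds across an arbitrary fixed gap in latency.

## 6 Conclusion

For bounded problems with triangular dynamics, every state that has a safe time-triggered controller has an explicit envelope at some latency. The fallback behind this envelope is a finite maneuver followed by a single action or a repeated cycle. A speed-up that depends on the problem is unavoidable. We leave open how large it must be for general triangular plants, whether a fixed factor suffices for closed safe sets, and which fallbacks are complete when safe trajectories must escape to infinity.

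## References

1. N. Abou El Wafa, A. Platzer. Complete robust hybrid systems reachability. arXiv:2602.22853, 2026.
2. R. Alur, A. Trivedi, D. Wojtczak. Optimal scheduling for constant-rate multi-mode systems. HSCC, 2012.
3. Y. Bakhtin, T. Hurth. Invariant densities for dynamical systems with random switching. Nonlinearity 25, 2012.
4. F. Boarotto, M. Sigalotti. Dwell-time control sets and applications to the stability analysis of linear switched systems. arXiv:1902.03757, 2019.
5. R. Burridge, A. Rizzi, D. Koditschek. Sequential composition of dynamically dexterous robot behaviors. Int. J. Robotics Research 18, 1999.
6. F. Cassez, T. Henzinger, J.-F. Raskin. A comparison of control problems for timed and hybrid systems. HSCC, 2002.
7. F. Colonius, W. Kliemann. *The Dynamics of Control*. Birkhäuser, 2000.
8. L. van den Dries. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. Bull. AMS 15, 1986.
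9. M. Fränzle. Analysis of hybrid systems: an ounce of realism can save an infinity of states. CSL, 1999.
10. L. Fribourg, U. Kühne, R. Soulat. Finite controlled invariants for sampled switched systems. Formal Methods in System Design 45, 2014.
11. A. Kabra, J. Laurent, S. Mitsch, A. Platzer. CESAR: control envelope synthesis via angelic refinements. TACAS, 2024. arXiv:2311.02833.
12. A. Kabra, J. Laurent, S. Mitsch, A. Platzer. Hybrid game control envelope synthesis. arXiv:2508.05997, 2025.
13. A. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. SIAM J. Control 12, 1974.
14. S. N. Krishna, A. Kumar, F. Somenzi, B. Touri, A. Trivedi. The reach-avoid problem for constant-rate multi-mode systems. arXiv:1707.04151, 2017.
15. Y. Li, J. Liu. Invariance control synthesis for switched nonlinear systems: an interval analysis approach. IEEE Trans. Automatic Control 63, 2018.
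16. J. Liu. Closing the gap between discrete abstractions and continuous control: completeness via robustness and controllability. FORMATS, 2021.
17. G. Lunardi, E. Fontanari, M. Saveriano, A. Del Prete. Beyond terminal constraints: reliable robot control with learned safe sets. arXiv:2611.06196, 2026.
18. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
19. A. Platzer, L. Qian. Differential equation inductive robustness axiomatization. arXiv:2606.18685, 2026.
20. S. Ratschan. Converse theorems for safety and barrier certificates. IEEE Trans. Automatic Control 63, 2018.
21. H. Sibai, E. Mallada. Recurrence of nonlinear control systems: entropy and bit rates. arXiv:2311.07425, 2023.

## A Proofs

### A.1 Background

We recall standard facts about triangular plants. Give the variables positive integer weights so that the weight of $x_k$ exceeds the weighted degree of the $k$-th component of every $f_i$. Then each $f_i$ strictly lowers the weighted degree of polynomials. The polynomial vector fields with this property form a finite-dimensional nilpotent Lie algebra, which contains every $\mathfrak g_J$. For $Y\in\mathfrak g_J$ and a polynomial $Q$,
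$$Q(e^Yx)=\sum_{k\ge0}\frac{(Y^kQ)(x)}{k!},\tag{2}$$
and the sum is finite. The Baker–Campbell–Hausdorff formula gives a polynomial group law $*$ on $\mathfrak g_J$ with $e^Y\circ e^{Y'}=e^{Y*Y'}$.

The orbit $O_J(y)=\{e^Yy:Y\in\mathfrak g_J\}$ is an *embedded* submanifold of dimension $r_J(y)$, and $Y\mapsto e^Yy$ is a submersion onto it. Indeed, the orbit is semialgebraic, so it contains a nonempty open subset of its closure. By homogeneity it is locally closed, and locally closed orbits of Lie groups are embedded.

A periodic polynomial curve is constant. Hence the fiber of this submersion over $y$ is the linear subspace
$$\mathfrak h_y=\{Y\in\mathfrak g_J:Y(y)=0\}.$$

We also use two properties of Step.

- **(S1)** Every $x\in\mathrm{Step}_T(B)$ starts an arc of duration $T$ inside $B\cup\mathrm{Step}_T(B)$. At a time $t\le\theta$, the state is in $\mathrm{Step}_T(B)$ with planned time $\theta-t$. At a time $t\in[\theta,T]$, it is in $B$.
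- **(S2)** Let $|w|=n\ge1$. If the runs $(x,w,s)$ are safe and end in $B$ for all $s\in t+[0,T]^n$, then $x\in\mathrm{Pre}^n_T(B)$. This follows by induction on $n$, with planned times $t_1,\dots,t_n$.

### A.2 Lemmas and Theorems from Section 3

**Proof of Lemma 1.** The set $\mathrm{Pre}^n_T(B)$ grows with $n$ and $B$ and as $T$ decreases. This gives the monotonicity claims, and also $\mathrm{Rec}^n_T\subseteq\mathrm{Pre}^n_T(\mathrm{Rec}^n_T)\subseteq L^n_T$. By (S1), every state of $L^n_T\setminus F$ starts an arc of duration $T$ in $L^n_T$, so (F2) applies. Definition 2 is first-order over the reals, so quantifier elimination computes the formula. ∎

**Proof of Lemma 2.** We first note a *closure principle*. Let $\Delta$ be a nonempty set of moves whose closure is a compact set of moves. Suppose that for each move in $\Delta$, a dense set of times in its window gives outcomes that are sources of $\Delta$. Then $\overline\Delta$ is an arena, because its set of sources is closed and the flows are continuous.

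The intersection of a chain of arenas is an arena: for a given outcome, the moves with that source form a chain of nonempty compact sets. By Zorn's lemma we may assume that $\Gamma$ is minimal. Fix a source $y_0$.

*Typical runs.* For a word $w$ of length $n$, the map $E_w(y_0,\cdot)$ is analytic on an open subset of $\mathbb R^n$, where we also allow nonpositive durations. Call a point $t$ of this set *exceptional* if

- some minor of the Jacobian vanishes at $t$ but not on the whole connected component of $t$, or
- property (c) fails there for $k=n-1$.

The zero set of a nonzero analytic function on a connected open set is null. So is the preimage of a null set under a submersion. Thus the set $Z_n\subseteq\mathbb R^n$ of points that are exceptional for some word is null.

Call $(t_1,\dots,t_k)$ *typical* if it is not in $Z_k$ and, for every $n>k$, the section of $Z_n$ over it is null in $\mathbb R^{n-k}$. The empty tuple is typical. By Fubini's theorem, almost every one-term extension of a typical tuple is typical. Call a run from $y_0$ typical if it follows $\Gamma$ and all prefixes of its durations are typical.

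*Properties (a) and (c).* Given a finite typical run, let $\Delta$ consist of the moves of $\Gamma$ whose source is the endpoint of a typical proper extension of that run. The closure principle applies, so $\overline\Delta=\Gamma$ by minimality. The run therefore has a typical proper extension ending in any prescribed nonempty relatively open set of sources.

By iterating, we obtain an infinite typical run that visits each member of a countable base of these open sets infinitely often. It satisfies (a) and (c).

*Property (b).* Let $J$ be the set of actions used infinitely often, and fix $k$. The rank of $\partial y_n/\partial(t_{k+1},\dots,t_n)$ is nondecreasing in $n$, since each step multiplies this matrix by an invertible matrix and appends a column. Let its final value $r$ be attained at $n>k$.

Choose $n'>n$ so that $i_{n+1},\dots,i_{n'}$ include all of $J$. All $(r+1)$-minors of $\partial y_{n'}/\partial(t_{k+1},\dots,t_{n'})$ vanish at the actual durations. By typicality, they vanish on the whole connected component. That component contains $(t_1,\dots,t_n,0,\dots,0)$, as one sees by shrinking $t_{n'},t_{n'-1},\dots,t_{n+1}$ to zero in this order.

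Let $s$ be near $(t_{k+1},\dots,t_n)$, and write $y_n(s)$ for the corresponding $n$-th state. At $(t_1,\dots,t_k,s,0,\dots,0)$, the columns of the matrix are those of $\partial y_n(s)/\partial s$ together with
$$f_{i_{n+1}}(y_n(s)),\ \dots,\ f_{i_{n'}}(y_n(s)).$$
So $s\mapsto y_n(s)$ has locally constant rank $r$, and every $f_j$ with $j\in J$ is tangent to its local image, an $r$-dimensional submanifold. Lie brackets of tangent fields are tangent. Hence $r_J(y_n)\le r$.

Finally, discard an initial segment so that only actions in $J$ remain. This preserves (a)–(c). ∎

**Proof of Lemma 3.** By induction it suffices to treat one step $(x,i,t)$. Suppose that $Q$ vanishes at its endpoint. Then all $f_i^kQ$ vanish at $x$. They belong to $\mathcal Q$, so they also vanish at $x'$, and (2) gives $Q(\phi_i(t',x'))=0$. The other polynomials keep their signs by continuity. The signs at both ends are unchanged, so the new step is good. ∎

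**Proof of Lemma 4.** Choose the constants by induction on weighted degree. Require that $c_Q\le|Q(x_0)|$ if $Q(x_0)\ne0$, and that
$$c_Q\le c_{f_i^kQ}\,\tau^k/k!\qquad\text{for all $i$ and $k\ge1$ with } f_i^kQ\ne0.$$

Let $x\in K\cap A_i$, and consider the polynomials $q(t)=Q(\phi_i(t,x))$ for $Q\in\mathcal Q$. The nonconstant ones have at most $N-1$ complex roots in total. Split $[0,T)$ into $N$ half-open intervals of length $3\tau$. One of them contains the real part of no root. Let $[a,a+\tau]$ be its middle third, and take $t$ in it. Then $t$ has distance at least $\tau$ from every root.

If $q$ has degree $k\ge1$, its leading coefficient is $(f_i^kQ)(x)/k!\ne0$. Factoring $q$ and using $x\in K$ gives
$$|q(t)|\ge c_{f_i^kQ}\,\tau^k/k!\ge c_Q.$$
If $q$ is constant, the value of $Q$ does not change. If that value is zero, then all $(f_i^kQ)(x)$ vanish. So the step is good and ends in $K$. ∎

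**Proof of Lemma 5.** *Signs on templates.* Along a good run, the set of vanishing polynomials in $\mathcal Q$ can only shrink. Along the cycle it is therefore a constant set $\mathcal Q_0$. By goodness, $\mathcal Q_0$ is closed under $f_i$ for $i\in J$, so its linear span is invariant under $\mathfrak g_J$. By (2) and continuity,
$$e^Yy\sim y^*\quad\text{whenever $y\sim y^*$ is near $y^*$ and $Y\in\mathfrak g_J$ is small.}\tag{3}$$

*Exact return.* Write $E_w(z,t)=e^{\xi(t)}z$ with a polynomial map $\xi:\mathbb R^n\to\mathfrak g_J$. Then $\xi(t^*)\in\mathfrak h_{y^*}$. The derivative of the submersion $Y\mapsto e^Yy^*$ at $\xi(t^*)$ has kernel $\mathfrak h_{y^*}$, the tangent space of the fiber. The rank assumption thus says that
$$\operatorname{im}D\xi(t^*)+\mathfrak h_{y^*}=\mathfrak g_J.\tag{4}$$

Let $r=r_J(y^*)$. Choose a linear map $\lambda:\mathbb R^d\to\mathbb R^r$ that is bijective on $\{Y(y^*):Y\in\mathfrak g_J\}$, and define
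$$H(y,Y,t)=\lambda\big((\xi(t)*Y)(y)\big).$$
Then $H(y^*,0,t^*)=0$, and $\partial_tH$ is onto at this point by (4). The implicit function theorem gives a continuous local solution $t(y,Y)$ of $H=0$ with $t(y^*,0)=t^*$.

If $y\sim y^*$ is near $y^*$, then $r_J(y)=r$, so $\lambda$ is also bijective on $\{Y(y):Y\in\mathfrak g_J\}$. For $t=t(y,Y)$ it follows that $\xi(t)*Y\in\mathfrak h_y$, that is,
$$E_w(e^Yy,t)=y.\tag{5}$$

*Return under jitter.* By Lemma 3 there is an $\eta>0$ such that $(z,w,s)$ is good whenever $z\sim y^*$, $|z-y^*|<\eta$ and $|s-t^*|<\eta$. Choose $U$ and $\rho$ so that, for all $y\in U$ with $y\sim y^*$ and all $|Y|\le\rho$, statements (3) and (5) hold and
$$|e^Yy-y^*|<\eta,\qquad |t(y,Y)-t^*|\le\eta/2.$$
By uniform continuity, choose $T'>0$ so that $|t-t^*|\le\eta/2$ and $s\in t+[0,T']^n$ imply
$$|s-t^*|<\eta,\qquad |\xi(s)*(-\xi(t))|\le\rho.$$

For such $y$ and $Y$, put $t=t(y,Y)$. For all $s\in t+[0,T']^n$, the run $(e^Yy,w,s)$ is safe. By (5) it ends at
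$$e^{\xi(s)*(-\xi(t))}y\in B_J(y,\rho).$$
By (S2), $B_J(y,\rho)\subseteq\mathrm{Pre}^n_{T'}(B_J(y,\rho))$. Hence $y\in\mathrm{Rec}^n_{T'}$. ∎

**Proof of Theorem 1.** Fix $x_0\in X$. By monotonicity it suffices to find $n$ and $T'>0$ with $x_0\in L^n_{T'}$. Take $K$ from Lemma 4. Let $R$ be the set of states in $X\cap K$ that are reachable from $x_0$ by a good run, possibly empty.

Suppose that $R$ meets $F$. Either $x_0\in F$, or by Lemma 3 all small changes to the durations of some good run still lead safely into $F$. Then (S2) finishes the proof. So assume that $R\subseteq X\setminus F$, which makes $R$ bounded.

*An arena of good steps.* By (F1), each $x\in R$ has an action $i$ with $\phi_i([0,T],x)\subseteq X$. In particular, $x\in A_i$. Lemma 4 gives a move $(x,i,a)$ whose steps are good and whose outcomes lie in $R$.

By the closure principle, the closure $\Gamma$ of these moves is an arena. Its sources lie in $\overline R\subseteq K$. Every step following $\Gamma$ is a limit of good steps with both ends in $K$ and duration in $[\tau,T-\tau]$. Signs are locally constant on $K$, so the limit step is good.

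*Closing a cycle.* Take a run $(y_k)$ with action set $J$ from Lemma 2, using $Z=\emptyset$. It lies in the embedded submanifold $O=O_J(y_0)$, on which $r_J=\dim O$. By (b), there is a prefix $u=i_1\cdots i_n$ such that $E_u(y_0,\cdot)$ is a submersion into $O$ at $(t_1,\dots,t_n)$.

By the implicit function theorem on $O$, every $z\in O$ near $y_0$ has durations $s(z)$ with $E_u(z,s(z))=y_n$, where $s(z)\to(t_1,\dots,t_n)$ as $z\to y_0$. The derivative in the durations is still onto for $z$ near $y_0$.

By (a), we can take $z=y^*:=y_{n'}$ with $n'>n$ so large that all actions in $J$ have occurred. Both $y^*$ and $y_0$ lie in $K$, so $y^*\sim y_0$ once they are close enough. By Lemma 3, we may also ensure that $(y^*,u,s(y^*))$ is good. Append the original steps from $y_n$ to $y_{n'}$. The result is a good cycle at $y^*$ with action set $J$ and rank $r_J(y^*)$.

*Reaching the cycle.* Take $U$ from Lemma 5. Since $y^*\in\overline R\subseteq K$, some good run from $x_0$ ends at a state $y\in U$ with $y\sim y^*$. By Lemma 3, the same holds for all nearby durations. Lemma 5, (S2) and monotonicity now place $x_0$ in a lasso envelope.

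For the final equality, apply this result to $X=W_T$ and use Lemma 1. ∎

**Proof of Corollary 1.** The sets $V^n$ decrease, and they contain $W_T$ by (F1). For a state of $\bigcap_nV^n$ outside $F$, one of the finitely many actions works for infinitely many $n$, and hence for all $n$. By (F2), $\bigcap_nV^n=W_T$.

By Theorem 1, the bounded semialgebraic sets $D_n=V^n\setminus L^n_{T/n}$ decrease to the empty set. For item 2, search for an $n$ with $x_0\notin D_n$.

For item 1, fix $k$. For $n\ge k$, the volume computed by the algorithm is at most that of the cubes of side $2^{-n}$ meeting $D_k$. The latter tends to $\mathrm{vol}(D_k)$, because semialgebraic sets have null boundary. Since $\mathrm{vol}(D_k)\to0$, the algorithm terminates. It is correct because $W_T\setminus L^n_{T/n}\subseteq D_n$.

For item 3, the bounded Borel sets $(\bigcup_kW_{1/k})\setminus L^n_{1/n}$ also decrease to the empty set. ∎

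**Proof of Lemma 6.** First consider a single arc $\gamma(s)=\phi_i(s,x)$ with $0\le s\le\theta$. Since $S$ and $U$ are open, we may take $\theta$ rational and choose $T'>0$ with $\gamma([\theta,\theta+T'])\subseteq U$. Let $\mu$ be a Lipschitz constant of $f_i$ on a ball containing the extended arc in its interior.

Choose an integer $\nu\ge(\mu+2)(1+\theta+T')$. For a small rational $\varepsilon>0$, put $\rho(s)=\varepsilon(1+s)^\nu$. Then $\rho'\ge\mu\rho+2\varepsilon$ on $[0,\theta+T']$. By Weierstrass approximation, there is a polynomial curve $p$ with rational coefficients such that $|p-\gamma|<\varepsilon$ and $|p'-f_i(p)|\le\varepsilon$ on this interval. Define
$$I=\{z:\exists s\in[0,\theta]\ \ |z-p(s)|<\rho(s)\}.$$
This set is open and explicit, and it contains $x$. For small $\varepsilon$, the ball of radius $\rho(s)$ around $p(s)$ lies in $S$ for $s\le\theta$ and in $U$ for $\theta\le s\le\theta+T'$.

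Let $z(t)$ follow $f_i$ with a disturbance of norm at most $\varepsilon/2$, and suppose that $|z(0)-p(s)|<\rho(s)$. The distance $e(t)=|z(t)-p(s+t)|$ satisfies $e'\le\mu e+3\varepsilon/2$. By comparison, $e(t)<\rho(s+t)$ for $t\le T'$. So the solution stays in $I\cup U$.

For a longer run, work backwards, using each funnel as the target of the preceding arc. Take the union of the funnels, the least latency and the least disturbance bound. ∎

**Proof of Theorem 2.** If $x_0\in F_0$, there is nothing to prove. If a safe run leads from $x_0$ into $F_0$, take the union of $F_0$ and the set from Lemma 6. So assume that all safe runs from $x_0$ stay in the compact set $\Omega$.

*Uniform windows.* Consider an arc of action $i$ and duration $T/3$ inside $\Omega$. By (A2), for each $j\ne i$, the times at which it lies in $\Lambda_j$ form a closed nowhere dense set. So some subarc has positive distance from all these $\Lambda_j$. The same time interval works for nearby starting points.

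The starting points of such arcs form a compact set. Hence there are $\tau,\delta>0$ such that each such arc has a subarc of duration $\tau$ at distance at least $\delta$ from every $\Lambda_j$ with $j\ne i$. Decrease $\delta$ so that $\mathrm{dist}(x_0,\Lambda_j)\ge\delta$ for all $j$.

The compact sets $\{x:\phi_i([0,\Theta],x)\subseteq\Omega\}$ decrease to $\Lambda_i$ as $\Theta\to\infty$. Fix $\Theta$ so that, for every $i$, all their points have distance less than $\delta$ from $\Lambda_i$. If $\Lambda_i$ is empty, this means that the set is empty.

*An arena that forces switching.* Call action $i$ *available* at $x$ if $\phi_i([0,T],x)\subseteq W_T$. Every state of $W_T$ has an available action. Let $R$ consist of the states $x\in W_T$ that are safely reachable from $x_0$ and satisfy $\mathrm{dist}(x,\Lambda_i)\ge\delta$ for every available $i$. Then $x_0\in R$.

For $x\in R$ and an available $i$, let
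$$\theta=\sup\{t:\phi_i([0,t],x)\subseteq W_T\}\in[T,\Theta].$$
At times in $[\theta-2T/3,\theta-T/3]$, the state lies in $W_T$, and $i$ is unavailable by the definition of $\theta$. So this interval contains a window of length $\tau$ whose outcomes lie in $R$.

The closure $\Gamma$ of these moves is an arena. Its arcs lie in $\Omega$ and last at least $T/3$. Each of its moves $(x,i,a)$ satisfies $\mathrm{dist}(x,\Lambda_i)\ge\delta$. Therefore no infinite run following $\Gamma$ uses only one action.

*Recovering safety after taking limits.* Let
$$P_i=\{(x,t):0\le t\le\Theta,\ \phi_i([0,t],x)\subseteq S\}.$$
Every step $(x,i,t)$ following $\Gamma$ has $(x,t)\in\overline{P_i}$. The compact set $\overline{P_i}$ is covered by finitely many closed boxes inside the open domain of the analytic map $\phi_i$. So $P_i$ is definable in the real field with restricted analytic functions. That structure is o-minimal [8], so the boundary of $P_i$ is null.

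Apply Lemma 2 with $Z=\bigcup_i\partial P_i$. Since $|J|\ge2$, (A1) and (b) give an index $k$ from which the Jacobian in (c) always has rank $d$. By (c), all later steps lie in the corresponding $P_i$, so they are safe.

*A recurrent ball.* Apply (b) at $k$ to obtain $n>k$ with rank $d$. By the implicit function theorem and openness of $S$, there is an open ball $B$ around $y_k$ such that every state of $\overline B$ has a safe run to $y_n$. By (a), this run can be continued safely into $B$. Since $y_k\in\overline R$, there is also a safe run from $x_0$ into $B$.

Apply Lemma 6 with target $B$ to every state of the compact set $\overline B\cup\{x_0\}$, and take a finite subcover. Its union contains $B$. It is therefore controllable at the least of the finitely many latencies, also under sufficiently small disturbances. ∎

### A.3 Theorems from Section 4

**Proof of Theorem 3.** Write $v_i$ for the constant vector $f_i$. Let $x_0\in X\setminus F$ be rational, and take $K$ from Lemma 4. The states within one step of duration at most $T$ from $X\setminus F$ form a bounded set. Choose a rational $\varepsilon\in(0,\tau/8]$ such that, for all $y$ in this set and all $Q\in\mathcal Q$,
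$$\Big|Q\Big(y+\sum_je_jv_j\Big)-Q(y)\Big|<c_Q\qquad\text{whenever all }|e_j|\le\varepsilon.$$

Consider the good runs from $x_0$, including the empty run, whose durations are multiples of $\varepsilon$ and whose steps start in $(X\setminus F)\cap K$ and end in $X\cap K$. Their endpoints lie in a bounded part of the discrete set $x_0+\varepsilon\sum_j\mathbb Zv_j$. So there are finitely many pairs $(y,J)$ consisting of the endpoint and the action set of such a run. Let $B$ be the union of the rational polytopes
$$P(y,J)=y+\sum_{j\in J}[-\varepsilon,\varepsilon]\,v_j.$$

Every $z\in P(y,J)$ satisfies $z\sim y$. Polynomials that are nonzero at $y$ keep their signs by the choice of $\varepsilon$. If $Q(y)=0$, then by Lemma 3 the polynomial $Q(y+\sum_{j\in J}e_jv_j)$ vanishes for all small $e$, and hence for all $e$.

If $y\in F$, it follows that $P(y,J)\subseteq F$. Otherwise take an action $i$ from (F1) and a window $[a,a+\tau]$ from Lemma 4. Let $z=y+\sum_je_jv_j\in P(y,J)$, with $e_j=0$ for $j\notin J$. Then $z\in A_i$. For $t\in[a+\tau/4,a+3\tau/4]$, choose a multiple $t'$ of $\varepsilon$ within $\varepsilon$ of $t+e_i$. Then $t'\in[a,a+\tau]$ and
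$$z+tv_i\in P(y+t'v_i,\,J\cup\{i\})\subseteq B.$$
Thus $B\subseteq F\cup\mathrm{Step}_{\tau/2}(B)$. By (S1) and (F2), the explicit set on the right is controllable at latency $\tau/2=T/(6N)$. It contains $x_0$.

For the last claim, let $\ell,\ell'$ range over the $h$ affine functions. The signs of
$$\ell(x),\qquad \ell(x+Tv_i),\qquad (f_i\ell')\,\ell(x)-(f_i\ell)\,\ell'(x)$$
determine the sequence of sign vectors along the line $x+tv_i$ and the positions of $t=0$ and $t=T$ in that sequence. They therefore determine $F$ and all $A_i$. Up to sign there are at most $2mh^2$ such functions. Their Lie derivatives are constants, as are the ranks $r_J$. Hence $N\le2mh^2+1\le3mh^2$. ∎

**Proof of Theorem 4.** The environment will simulate a counter machine in the fractional parts of the coordinates. The controller can escape whenever the simulation becomes illegal.

*Encoding.* Fix a two-counter machine whose halting problem, with the initial configuration as input, is undecidable [18]. Encode locations by distinct rationals in $[0,1)$ and a counter value $n$ by $2^{-n-1}$. Let $\mathcal C\subseteq[0,1)^3$ consist of all triples of a location code and two numbers in $(0,\frac12]$.

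The machine extends to a semilinear map $g:\mathcal C\to\mathcal C$. An increment halves a coordinate. A coordinate above $\frac14$ counts as zero, and any other coordinate is decremented by doubling it. Triples at the halting location are fixed. Call $c$ *terminating* if some iterate of $c$ is at the halting location. Then $c$ is terminating exactly when $g(c)$ is.

Call $u\in[0,1)^{13}$ *legal with witness $c\in\mathcal C$* if $u_{13}=0$ and, for some $0\le j\le12$, the tuple $(u_1,\dots,u_{12})$ agrees with $(g(c),g(c),g(c),g(c))$ in its first $j$ entries and with $(c,c,c,c)$ in the others. Call $u$ *final* if it has a witness at the halting location. Both sets of tuples are semilinear.

Suppose that two legal tuples differ in at most one entry. Each has at most one block of three entries that mixes a witness with its successor. So one of the four blocks is unmixed in both tuples and equal in both. It follows that their witnesses are either both terminating or both nonterminating. Termination is thus a well-defined property of legal tuples, and single-entry changes between legal tuples preserve it.

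*The problem.* States are pairs $(x,z)\in\mathbb R^{13}\times\mathbb R$. Write $\{x\}$ for the tuple of fractional parts. Thirteen actions each raise one $x_j$ at rate 1. One action lowers all $x_j$ at rate 1. Two actions give $z'=\pm1$. All other rates are zero. Let
$$S=\big\{(x,z)\in[0,2C]^{14}:\ \{x\}\text{ is not final, and }z=0\text{ if }\{x\}\text{ is legal}\big\}.$$
For a machine configuration $c$, let $s_c$ be the rational state with $x=(c,c,c,c,0)$ and $z=0$.

*If $c$ is nonterminating, then $s_c\in W_C$.* Let $X$ consist of the states of $S$ for which $\{x\}$ is illegal, or legal and nonterminating. We give an arc of duration $C$ in $X$ from each of its states.

- If $\{x\}$ is illegal, raise $z$ when $z\le C$ and lower it otherwise.
- If $\{x\}$ is legal and some $x_j\le C$, raise $x_j$. Only one fractional part changes, so every legal tuple on the arc is nonterminating.
- Otherwise lower all $x_j$. At integer times, $\{x\}$ is unchanged. At all other times, $\{x_{13}\}\ne0$, so $\{x\}$ is illegal.

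*If $c$ is terminating, then $s_c\notin W_1$.* There is a finite sequence of legal tuples from $(c,c,c,c,0)$ to a final tuple that changes one entry at a time. The environment follows this sequence. Suppose that entry $j$ is to change next.

If the controller moves $z$, it leaves $S$ immediately. If it raises $x_j$, the environment picks the duration in $(0,1)$ that produces the next tuple. For every other action, the environment picks duration 1, which preserves $\{x\}$.

The controller cannot avoid raising $x_j$ forever. If it lowers all coordinates infinitely often, then $x_j$ becomes negative. If it does so finitely often, then $\sum_kx_k$ grows without bound. So every play either leaves the box, moves $z$ at a legal tuple, or reaches a final tuple. Each of these is unsafe.

*Conclusions.* Item 1 follows from undecidability of halting.

Suppose that item 2 fails. Then $c$ is nonterminating exactly when $s_c$ lies in a semialgebraic controllable invariant at latency 1. For each shape of formula, the existence of suitable real coefficients is a decidable first-order sentence. Enumerating shapes would semidecide nontermination, which is impossible.

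For item 3, on each half-open unit cube we have $\{x\}=x-k$ for an integer vector $k$. After clearing denominators, $S$ is therefore defined by affine functions whose linear parts come from a fixed finite set of integer forms and whose constant terms are integers of size $O(C)$. For $T=C$, the polynomials listed at the end of the proof of Theorem 3 have the same form, for a larger fixed set of linear parts. There are $O(C)$ such functions, so $N=O(C)$. ∎
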